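\documentclass[a4paper,12pt]{article}
\usepackage[top=2cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Haus}{\mathcal{H}}
\newcommand{\Mass}{\mathbf{M}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Per}{\mathcal{P}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cur}[1]{\llbracket #1\rrbracket}
\newcommand{\mres}{\mathbin{\llcorner}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\newtheorem{thm}{Theorem}[section]
\newtheorem{definition}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\numberwithin{equation}{section}

\title{Failure of Ahlfors regularity for minimizers of oriented elliptic Plateau problems in high co-dimension}
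\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regularity theory of quasi-minimizers of Plateau's problem in co-dimension one starts from Ahlfors regularity. We show that this property fails for integral currents of high co-dimension, even for exact minimizers of a translation invariant energy given by a smooth uniformly convex norm. Given $d\geqslant 2$ and $0\leqslant\sigma<s<d$, we construct such an energy in a Euclidean space of large dimension, and a $d$-dimensional minimizer of multiplicity one bounded by a smooth sphere, whose area in $B(z,r)$ is comparable to $r^s$ at every point $z$ of a compact set of dimension at least $\sigma$. The minimizer is smooth outside this set. Hence the density of a minimizer can be infinite, on a set of dimension arbitrarily close to $d$. For $d=2$, infinite density at a point already occurs for energies whose ratio to the area is arbitrarily close to one.
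\end{abstract}

\tableofcontents

\section{Introduction}

Plateau's problem asks for a surface of least area with a given boundary. When the area is replaced by a comparable energy, the solutions become quasi-minimizers of the area. In co-dimension one, David and Semmes \cite{DS98} identified these quasi-minimizers with the Ahlfors regular boundaries of bi-John domains. Machefert \cite{Mac} extended this description up to the boundary, for suitable boundary data, and Labourie and Teplitskaya \cite{LT} treated sets with several complementary components in $\R^2$ and $\R^3$. All these works begin by showing that a quasi-minimal surface $E$ of dimension $d$ is \emph{Ahlfors regular}:
\begin{equation}\label{eq:AR}
C^{-1}r^d\leqslant \Haus^d(E\cap B(x,r))\leqslant Cr^d\qquad\text{for $x\in E$ and small $r$.}
\end{equation}

For unoriented quasi-minimal sets, \eqref{eq:AR} holds in every co-dimension \cite{Alm76,DS00,Dav}. The upper bound is obtained by projecting the set onto a grid, where superposed sheets are counted once. The surfaces of \cite{DS98,Mac}, however, are oriented. Their counterparts in higher co-dimension are the integral currents, for which superposed sheets add up, and this argument is lost. For exact minimizers of the area, the monotonicity formula replaces it. But the identity behind that formula is specific to the area, up to linear changes of variables \cite{All}.

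This leaves two questions. Are oriented quasi-minimizers Ahlfors regular in higher co-dimension? If not, is this true at least for the basic examples, the minimizers of smooth elliptic energies with constant coefficients \cite{Alm68}? To our knowledge, it was not known whether the latter have finite density. We answer both questions negatively.

\medskip

\textbf{Plateau-quasi-minimizers and main results.}
Let $T$ be an integral $d$-current in $\R^N$. A \emph{competitor} for $T$ is an integral current $S$ with $\partial S=\partial T$. The \emph{common part} of $T$ and $S$ is the current carried by the set where they have the same orientation, with the smaller of the two multiplicities. We write $T\setminus S$ for $T$ minus the common part. The definition of \cite{Mac} then takes the following form.

\begin{definition}[Plateau-quasi-minimizer]
An integral current $T$ is a Plateau-quasi-minimizer with constant $Q\geqslant1$ if every competitor $S$ satisfies
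\[\Mass(T\setminus S)\leqslant Q\,\Mass(S\setminus T).\]
\end{definition}

\begin{definition}[Elliptic norm, $F$-minimizer]
An elliptic norm is a norm $F$ on $\Lambda_d\R^N$, smooth outside the origin, such that $F-\varepsilon|\cdot|$ is convex for some $\varepsilon>0$. We set
\[\mathbf F(T)=\int F(\vec T)\,\dd\|T\|,\]
and we call $T$ an $F$-minimizer if $\mathbf F(T)\leqslant\mathbf F(S)$ for every competitor $S$.
\end{definition}

Such energies are elliptic in the sense of Almgren, see \cite[5.1.2]{Fed}. Let $Q_F$ be the ratio between the largest and the smallest value of $F$ on unit simple $d$-vectors. Every $F$-minimizer is a Plateau-quasi-minimizer with constant $Q_F$ (Lemma~\ref{lem:calib}). We can now state the main theorem.

\begin{thm}[Failure of Ahlfors regularity]\label{th:main}
Let $d\geqslant2$ be an integer and let $0\leqslant\sigma<s<d$. For every sufficiently large $N$, there exist an elliptic norm $F$ on $\Lambda_d\R^N$, an $F$-minimizer $T$ and a nonempty compact set $Z\subset\spt T$ with the following properties.
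\begin{enumerate}[label=(\roman*)]
\item The set $\spt T\setminus Z$ is a smooth embedded manifold whose boundary is a $(d-1)$-sphere $\Gamma$. The current $T$ has multiplicity one and $\partial T=\cur\Gamma$.
\item The Hausdorff dimension of $Z$ belongs to $[\sigma,s)$.
\item There is $C\geqslant 1$ such that, for all $z\in Z$ and $0<r\leqslant1$,
\[C^{-1}r^s\leqslant\Haus^d(\spt T\cap B(z,r))\leqslant Cr^s.\]
\end{enumerate}
\end{thm}

The density of $T$ is therefore infinite at every point of $Z$, and $\spt T$ is not contained in any Ahlfors regular set of dimension $d$, let alone a uniformly rectifiable one. In particular, no substitute for the monotonicity formula can bound the density for general elliptic norms.

The theorem also bears on the size of the singular set, which here is exactly $Z$. By Almgren's theory, an $F$-minimizer is smooth on a dense open subset of its support \cite[\S5.3]{Fed}. Its interior singular set has dimension at most $d-2$ in co-dimension one \cite{SSA}, and in every co-dimension when $F$ is the area \cite{Alm00}. Theorem~\ref{th:main} shows that no bound smaller than $d$ holds for all elliptic norms and all co-dimensions, even when $d=2$.

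Our second result shows that taking $Q$ close to $1$ does not help.

\begin{thm}[Constants close to one]\label{th:close}
For every $Q>1$ there exists $s\in(0,2)$ such that the following holds.
\begin{enumerate}[label=(\alph*)]
\item For $d=2$, $\sigma=0$ and $N$ large enough, the conclusion of Theorem~\ref{th:main} holds with $Z$ a single point and $Q_F\leqslant Q$.
\item For all $d\geqslant2$ and $N\geqslant d+2$, there exist a $d$-dimensional Plateau-quasi-minimizer $T$ in $\R^N$ with constant $Q$, a point $z\notin\spt\partial T$ and $c>0$ such that $\|T\|(B(z,r))\geqslant c\,r^{s+d-2}$ for $0<r\leqslant1$.
\end{enumerate}
\end{thm}

\textbf{Sharpness and restrictions.}
The exponent $s$ has to be positive, since the mass of a Plateau-quasi-minimizer in small interior balls is $O(r^{d/Q})$ (Proposition~\ref{prop:cone}). Moreover, for any finite measure $\mu$, the set where $\limsup_{r\to0}r^{-s}\mu(B(z,r))>0$ has dimension at most $s$ \cite[2.10.19]{Fed}. Theorem~\ref{th:main} comes arbitrarily close to this bound for every $s$. Thus, over the whole class of elliptic norms, minimality improves nothing in it.

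The dimension $N$ in Theorem~\ref{th:main} depends on $d$, $s$ and $\sigma$. It comes from a compactness argument and is not explicit. In co-dimension two we only obtain quasi-minimizers. We do not claim that $T$ is the only minimizer with its boundary, and Theorem~\ref{th:close} says nothing about the derivatives of $F$.

\medskip

\textbf{Comments on the proof.}
We build the surface first and the norm afterwards. The surface is a tree of perforated balls. It has $m^k$ pieces of size $\lambda^k$, where $m\lambda^d<1$, and many of them gather near the same points. We look for a constant $d$-form $\omega$ and an elliptic norm $F$ such that $F\geqslant\omega$ on simple $d$-vectors, with equality on the tangent planes of the surface. Then $\omega$ is a calibration, as the K\"ahler form is for complex curves \cite{HL}.

Section~\ref{sec:norm} produces $F$ whenever the tangent planes lie in a compact smooth manifold with two convexity properties. We call such a manifold \emph{rigid}. To fit the tangent planes of infinitely many pieces into one compact smooth manifold, Section~\ref{sec:model} realizes the tree inside a leaf of a foliation of a closed manifold $X$. The inequality $m\lambda^d<1$, which makes the area finite, also makes every self-similar $d$-form exact along the leaves. As a consequence, any smooth function on $X$ becomes a linear function of the tangent plane once suitable coordinates are added. Section~\ref{sec:rigid}, the core of the paper, deduces that finitely many added coordinates make the set of tangent planes rigid. The two theorems are proved in Sections~\ref{sec:main} and~\ref{sec:close}.

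Several ingredients have a history. Fitting an energy to a prescribed singular solution goes back to De Giorgi \cite{DG}. The closest earlier works are those of \v Sver\'ak and Yan \cite{SY}, who used null Lagrangians to obtain non-Lipschitz minimizers of smooth uniformly convex functionals, and of Morgan \cite{Mor}, who found a singular $F$-minimizing cone in $\R^4$. Minors are used in \cite{Sve} to force a measure to be a Dirac mass. Our foliation is a variant of Hirsch's \cite{Hir}, Section~\ref{sec:norm} is related to Ghomi's extension theorem \cite{Gho}, and writing an exact form as the pull-back of a constant one is a classical device \cite{Tis}. Finally, the first step of Lemma~\ref{lem:rosay} is the mechanism of Rosay's almost holomorphic maps with a zero of infinite order \cite{Ros}; see also \cite{IVV}. Theorem~\ref{th:close}(b) is a self-similar variant of that example. The main contribution of this paper is to reach exact minimizers of smooth elliptic norms, with all the exponents of Theorem~\ref{th:main}.

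\medskip

\textbf{Notations.}
We follow \cite{Fed} for currents. Integral currents have compact support, and $\Mass(T)$, $\|T\|$, $\vec T$ are the mass, the mass measure and the orientation of $T$. The current of integration over $E$ is $\cur E$. An element of $\Lambda^d\R^N$ is viewed both as a constant form and as a linear function on $\Lambda_d\R^N$. Its comass is its maximum on unit simple $d$-vectors. Euclidean norms are written $|\cdot|$, convex hulls are written $\conv$, and smooth means $C^\infty$. The positive constants $c$ and $C$ may change from line to line.

\section{Preliminary}

We recall two classical comparison arguments.

\begin{lemma}\label{lem:calib}
Let $T$ be an integral $d$-current, $F$ an elliptic norm and $\omega\in\Lambda^d\R^N$.
\begin{enumerate}[label=(\alph*)]
\item If $F\geqslant\omega$ on simple $d$-vectors and $F(\vec T)=\omega(\vec T)$ $\|T\|$-a.e., then $T$ is an $F$-minimizer.
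\item An $F$-minimizer is a Plateau-quasi-minimizer with constant $Q_F$.
\item If $\omega$ has comass $1$ and $\omega(\vec T)\geqslant1/Q$ $\|T\|$-a.e., then $T$ is a Plateau-quasi-minimizer with constant $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be a competitor. Since $\omega$ is exact, $T(\omega)=S(\omega)$. Since $\vec S$ is simple, (a) follows from $\mathbf F(T)=T(\omega)=S(\omega)\leqslant\mathbf F(S)$. For (b), subtracting the energy of the common part gives $\mathbf F(T\setminus S)\leqslant\mathbf F(S\setminus T)$. For (c), we write
\[Q^{-1}\Mass(T\setminus S)\leqslant(T\setminus S)(\omega)=(S\setminus T)(\omega)\leqslant\Mass(S\setminus T).\qedhere\]
\end{proof}

\begin{prop}\label{prop:cone}
If $T$ is a Plateau-quasi-minimizer with constant $Q$, then the function $r\mapsto r^{-d/Q}\|T\|(B(x,r))$ is nondecreasing for $0<r<\dist(x,\spt\partial T)$.
\end{prop}

\begin{proof}
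Let $V(r)=\|T\|(B(x,r))$. For almost every $r$, the cone with vertex $x$ over $\partial(T\mres B(x,r))$ has mass at most $rV'(r)/d$. Replacing $T\mres B(x,r)$ by this cone gives a competitor, so $V(r)\leqslant QrV'(r)/d$. Since $V$ is nondecreasing, this inequality can be integrated.
\end{proof}

\section{Construction of the elliptic norm}\label{sec:norm}

Given a nonzero $\omega\in\Lambda^d\R^N$, we set
\[\M=\{\xi\in\Lambda_d\R^N:\ \xi\text{ is simple and }\omega(\xi)=1\}.\]
This is a closed subset and a smooth submanifold of $\Lambda_d\R^N$, because the nonzero simple vectors form a smooth cone. We will often use that, for any smooth submanifold $V$ of a Euclidean space,
\begin{equation}\label{eq:taylor}
\dist(\eta-\xi,T_\xi V)\leqslant C|\eta-\xi|^2\quad\text{for $\xi,\eta$ in a given compact subset of $V$.}
\end{equation}

\begin{definition}[Rigid manifold]\label{def:rigid}
A compact smooth submanifold $K\subset\M$ without boundary is rigid if it satisfies the following conditions.
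\begin{enumerate}[label=(R\arabic*)]
\item\label{R1} There are $c>0$ and a smooth map $K\ni\xi\mapsto\ell_\xi\in\Lambda^d\R^N$ such that $\ell_\xi$ vanishes on $\xi$ and on $T_\xi\M$, and $\ell_\xi(\eta)\geqslant c|\eta-\xi|^2$ for all $\xi,\eta\in K$.
\item\label{R2} $\conv(K)\cap\M=K$.
\end{enumerate}
\end{definition}

By \eqref{eq:taylor}, the vanishing conditions in \ref{R1} imply
\begin{equation}\label{eq:upper}
|\ell_\xi(\eta)|\leqslant C|\eta-\xi|^2\quad\text{for $\xi\in K$ and $\eta$ in a given bounded subset of $\M$.}
\end{equation}

\begin{prop}[Rigid manifolds are calibrated]\label{prop:norm}
If $K\subset\M$ is rigid, there exists an elliptic norm $F$ such that $F\geqslant\omega$ on simple $d$-vectors and $F=\omega$ on $K$.
\end{prop}

\begin{proof}
It is enough to find a smooth even function $h$ on $\Lambda_d\R^N$, tending to $+\infty$ at infinity, such that
\begin{equation}\label{eq:h}
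D^2h>0,\qquad h(0)<0,\qquad h=0\text{ on }K,\qquad h\geqslant0\text{ on }\M.
\end{equation}
Indeed, $\{h\leqslant0\}$ is then a symmetric convex body whose boundary is smooth and has positive principal curvatures. It is the unit ball of a norm $F$, smooth outside the origin, with $D^2F(\zeta)>0$ on $\zeta^\perp$. Hence $F$ is elliptic. Moreover $F=1$ on $K$ and $F\geqslant1$ on $\M$, and the result follows by homogeneity.

Let $K^\pm=K\cup(-K)$. After multiplying $\ell$ by a small constant, we may assume that $\ell_\xi\leqslant1$ on $K$. For $\xi\in K$ we define the affine functions
\[a_\xi(\zeta)=\omega(\zeta)-1-\ell_\xi(\zeta),\qquad a_{-\xi}(\zeta)=a_\xi(-\zeta).\]
Then $a_\xi=-\ell_\xi$ on $\M$ and $a_\xi\leqslant-1$ on $-K$. Thus, for all $\xi,\eta\in K^\pm$,
\begin{equation}\label{eq:a}
a_\xi(\xi)=0,\qquad a_\xi(0)=-1,\qquad a_\xi(\eta)\leqslant-c|\eta-\xi|^2 .
\end{equation}

\textit{Step 1. A function near $K^\pm$.} Let $\pi$ be the nearest point projection onto $K^\pm$, defined in a tubular neighborhood, and let $P_\xi$ be the orthogonal projection onto the normal space of $K^\pm$ at $\xi$. We set
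\[H(\zeta)=a_{\pi(\zeta)}(\zeta),\qquad h_1(\zeta)=H(\zeta)+\kappa|\zeta-\pi(\zeta)|^2.\]
At $\xi\in K^\pm$ we have $DH(\xi)=Da_\xi$, since both sides vanish on tangent vectors and they agree on normal vectors. If $\gamma$ is a curve in $K^\pm$ with $\gamma(0)=\xi$, differentiating $H\circ\gamma=0$ twice and using \eqref{eq:a} gives
\[D^2H(\xi)(\gamma'(0),\gamma'(0))=-(a_\xi\circ\gamma)''(0)\geqslant2c|\gamma'(0)|^2.\]
The second term of $h_1$ has Hessian $2\kappa P_\xi$ at $\xi$. We can therefore fix $\kappa$ so large that $D^2h_1>0$ on $K^\pm$ and, by \eqref{eq:upper},
\begin{equation}\label{eq:h1}
h_1(\zeta)\geqslant\dist(\zeta,K)^2\qquad\text{for $\zeta\in\M$ close to $K$.}
\end{equation}

\textit{Step 2. A convex extension.} For $\tau>0$, let
\[h_0(\zeta)=\max_{\xi\in K^\pm}\Big(a_\xi(\zeta)+\tau|P_\xi(\zeta-\xi)|+\tau|\zeta-\xi|^2\Big).\]
This function is even and $h_0-\tau|\cdot|^2$ is convex. By \eqref{eq:taylor} and \eqref{eq:a}, we can fix $\tau$ so small that $h_0=0$ on $K^\pm$ and $h_0(0)<0$.

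Choose $0<t\leqslant\tau/(2\kappa)$ such that the tube $V=\{\dist(\cdot,K^\pm)\leqslant t\}$ lies in the domain of $h_1$, does not contain $0$, and satisfies $D^2h_1>0$ on $V$. Taking $\xi=\pi(\zeta)$ in the maximum, we get $h_0-h_1\geqslant\tau t-\kappa t^2\geqslant\tau t/2$ on $\partial V$. We mollify $h_0$ with a radial kernel at a small scale and subtract $\tau t/4$. This gives a smooth even function $h_2$ with $D^2h_2\geqslant2\tau$, $h_2(0)<0$ and
\[h_2-h_1\leqslant-\tau t/8\ \text{ on }K^\pm,\qquad h_2-h_1\geqslant\tau t/8\ \text{ on }\partial V.\]
Let $\vartheta$ be a smooth even convex function on $\R$ with $\vartheta(x)=|x|$ for $|x|\geqslant\tau t/16$. We set
\[h_3=\tfrac12\big(h_1+h_2+\vartheta(h_1-h_2)\big)\ \text{ in }V,\qquad h_3=h_2\ \text{ outside }V.\]
Then $h_3$ is smooth and even, $h_3(0)<0$, and $h_3=h_1$ near $K^\pm$. Since $|\vartheta'|\leqslant1$ and $\vartheta''\geqslant0$, its Hessian in $V$ is bounded below by a convex combination of $D^2h_1$ and $D^2h_2$. Hence $D^2h_3>0$ everywhere.

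\textit{Step 3. Correction away from $K$.} By \eqref{eq:h1}, the set $G=\{\zeta\in\M\setminus K: h_3(\zeta)\leqslant0\}$ is compact. It is disjoint from $\conv(K^\pm)$ by \ref{R2}, because $\conv(K^\pm)\cap\{\omega=1\}=\conv(K)$. Let $h_4$ be a radial mollification at scale $\delta$ of $(\dist(\cdot,\conv K^\pm)-\delta)_+$. This function is smooth, even, convex and nonnegative. It vanishes on $\conv(K^\pm)$, which contains $0$, and it is positive on $G$ if $\delta$ is small. Adding a large multiple of $h_4$ to $h_3$ gives \eqref{eq:h}.
\end{proof}

\section{Self-similar families of surfaces}\label{sec:model}

\subsection{Definition of the model}

Let $d\geqslant2$. We fix positive integers $m_1,m_2$ with $m:=m_1m_2\geqslant2$, and $\lambda>0$ such that
\begin{equation}\label{eq:sub}
m\lambda^d<1.
\end{equation}
On the torus $Y=(\R/\Z)^2$, with points $y=(\theta,\varphi)$, we consider the $m$-fold covering $A(\theta,\varphi)=(m_1\theta,m_2\varphi)$. We also fix a smooth map $b:Y\to\R^d$ and $\rho\in(0,1/8)$ such that
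\begin{equation}\label{eq:b}
|b|\leqslant1/2,\qquad |b(y)-b(y')|>4\rho\quad\text{whenever $y\neq y'$ and $Ay=Ay'$.}
\end{equation}
For instance, $b=\frac14e^{2\pi i\theta}+\delta e^{2\pi i\varphi}\in\C\subset\R^d$ works if $\delta$, and then $\rho$, are small enough. Let $D$ be the closed unit ball of $\R^d$, and let
\[U=B(0,2)\times Y,\qquad\Psi(x,y)=(\rho x+b(y),Ay).\]
By \eqref{eq:b}, $\Psi$ embeds a neighborhood of $\overline U$ into $B(0,1)\times Y$. We set
\[\Sol=\bigcap_{k\geqslant0}\Psi^k(\overline U),\qquad W=U\setminus\Sol,\qquad\Delta=(D\times Y)\setminus\Psi(B(0,1)\times Y).\]
A subscript $y$ denotes the slice of a set above $y\in Y$. Thus $\Delta_y$ is a closed ball with $m$ round holes, and $\Sol_y$ is a Cantor set. The slice $W_y$ is connected, as an increasing union of balls with finitely many round holes. We have $\Psi(W)\subset W$, and $(D\times Y)\setminus\Sol$ is the union of the compact sets $\Psi^k(\Delta)$, $k\geqslant 0$, which overlap only along their boundaries.

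Let $X$ be the quotient of $W$ by the identifications $p\sim\Psi(p)$. It is obtained from $\Delta$ by gluing $\partial D\times Y$ to its image under $\Psi$. So $X$ is a compact smooth manifold without boundary, and the projection $\Pi:W\to X$ is a local diffeomorphism. We equip $X$ with a Riemannian distance. A \emph{box} is a product of two small open balls, contained in $W$, on which $\Pi$ is injective.

From now on, a \emph{form} on $W$ is a combination of products of $\dd x_1,\dots,\dd x_d$ with coefficients smooth in $(x,y)$. The differential $\dd$ acts only on $x$, and pull-backs are taken slice by slice. We write $\dd x=\dd x_1\wedge\dots\wedge\dd x_d$.

\begin{definition}[Weight]
A form $\alpha$ on $W$ has weight $j$ if $\Psi^*\alpha=\lambda^j\alpha$. We denote by $\E$ the space of smooth functions of weight $1$.
\end{definition}

The functions of weight $0$ are the smooth functions on $X$, so $\E$ is a $C^\infty(X)$-module. The support of a form with a weight is a union of fibers of $\Pi$, and we regard it as a subset of $X$.

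For a form $\alpha$ with compact support in $W$, we define the locally finite sum
\[\Per_j\alpha=\sum_{k\geqslant0}\lambda^{-jk}(\Psi^k)^*\alpha+\sum_{k\geqslant1}\lambda^{jk}(\Psi^k)_*\alpha,\]
where push-forwards are extended by zero. Shifting the index shows that $\Per_j\alpha$ has weight $j$, and we have
\begin{equation}\label{eq:P}
\Per_j(\lambda^j\Psi_*\alpha)=\Per_j\alpha,\qquad \dd\Per_j\alpha=\Per_j\dd\alpha .
\end{equation}
If $\alpha$ is supported in a box, then $\Per_j\alpha=\alpha$ on that box. Take a nonnegative $\chi_0\in C_c^\infty(W)$ which is positive on $\Delta$. Dividing it by $\Per_0\chi_0$, we may assume that $\Per_0\chi_0=1$. Then $\alpha=\Per_j(\chi_0\alpha)$ for every $\alpha$ of weight $j$.

\subsection{Representation of forms of weight $d$}

\begin{lemma}\label{lem:exact}
Every $d$-form $\Theta$ of weight $d$ is the differential of a $(d-1)$-form of weight $d$.
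\end{lemma}

\begin{proof}
We first note that a $d$-form $\alpha$ with compact support in $W$ and zero integral on every slice is the differential of a form with compact support in $W$. Indeed, the slices are connected. So a partition of unity in $y$ reduces us to the case where $\alpha$ is compactly supported in $V\times J\Subset W$, with $V\subset\R^d$ a smooth connected open set. We then apply the Poincar\'e lemma with compact supports in $V$. It is given by a linear operator that preserves smooth dependence on parameters, for instance Bogovskii's operator \cite[\S III.3]{Gal}.

Now let $\phi(y)=\int_{W_y}\chi_0\Theta$. For a function $g$ on $Y$, set $\mathcal Lg(y)=\sum_{Ay'=y}g(y')$. The inverse branches of $A$ do not increase partial derivatives, so $\mathcal L$ has norm at most $m$ on every $C^j(Y)$. By \eqref{eq:sub}, the function $g=\sum_{k\geqslant0}(\lambda^d\mathcal L)^k\phi$ is smooth and solves $g-\lambda^d\mathcal Lg=\phi$.

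Choose a $d$-form $\alpha$ with compact support in $\{1<|x|<2\}\times Y$ whose integral on each slice $W_y$ is $g(y)$. The slice integrals of $\Psi_*\alpha$ are given by $\mathcal Lg$. Hence $\chi_0\Theta-\alpha+\lambda^d\Psi_*\alpha$ has zero integral on every slice, and it equals $\dd\beta$ with $\beta$ compactly supported in $W$. Applying $\Per_d$ and using \eqref{eq:P}, we get $\Theta=\dd\Per_d\beta$.
\end{proof}

\begin{lemma}\label{lem:repr}
Every $d$-form $\Theta$ of weight $d$ is a finite sum of terms $\dd u_1\wedge\dots\wedge\dd u_d$ with $u_i\in\E$. If $\Theta$ vanishes near a point $q\in X$, all the $u_i$ can be chosen to vanish near $q$.
\end{lemma}

\begin{proof}
Write $\Theta=\dd\beta$ with $\beta$ of weight $d$. If $\Theta$ vanishes near $q$, then $\beta$ is closed in a box around a point $p\in\Pi^{-1}(q)$. Its degree $d-1$ is positive, so $\beta=\dd\gamma$ in that box. We replace $\beta$ by $\beta-\dd\Per_d(\chi\gamma)$, where $\chi$ is a cutoff function in the box equal to $1$ near $p$. Then $\beta$ also vanishes near $q$.

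By a partition of unity on $X$, the form $\beta$ is a finite sum of terms $\Per_d(w\,\dd x_{i_2}\wedge\dots\wedge\dd x_{i_d})$, where $w$ is compactly supported in a box $V$. When $\beta$ vanishes near $q$, we can take $q\notin\Pi(V)$. Let $\chi\in C^\infty_c(V)$ be equal to $1$ near the support of $w$, and set
\[u_1=\Per_1w,\qquad u_j=\Per_1(\chi x_{i_j})\quad(2\leqslant j\leqslant d).\]
The term under consideration equals $u_1\,\dd u_2\wedge\dots\wedge\dd u_d$. Indeed, both forms have weight $d$, are supported in $\Pi(V)$ and agree on $V$. It remains to differentiate.
\end{proof}

\subsection{The current associated with a self-similar map}

\begin{definition}[Self-similar map, Gauss map]
A smooth map $f:W\to\R^N$ is self-similar if $f\circ\Psi-\lambda f$ depends only on $y$. Given $\omega\in\Lambda^d\R^N$, it is $\omega$-positive if $f^*\omega$ is everywhere a positive multiple of $\dd x$. When both conditions hold, its Gauss map is
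\[\xi_f=\frac{\partial_{x_1}f\wedge\dots\wedge\partial_{x_d}f}{\omega(\partial_{x_1}f\wedge\dots\wedge\partial_{x_d}f)}.\]
\end{definition}

Since $\dd f$ has weight $1$, the Gauss map has weight $0$. So it is a smooth map $\xi_f:X\to\M$, and
\begin{equation}\label{eq:pl}
\ell(\xi_f)=f^*\ell/f^*\omega\qquad\text{for every }\ell\in\Lambda^d\R^N.
\end{equation}

Our surface is the image of the slice above $y=0$. For $k\geqslant0$ and $A^ky=0$, we call $\Sigma_{k,y}=\Psi^k(\Delta_y\times\{y\})$ a \emph{piece of level $k$}. There are $m^k$ pieces of level $k$, and the pieces of all levels tile $(D\setminus\Sol_0)\times\{0\}$. We orient them by $\dd x$.

\begin{lemma}\label{lem:current}
Let $f$ be self-similar and $\omega$-positive. Then
\begin{equation}\label{eq:area}
C^{-1}\lambda^{kd}\leqslant\Mass(f_\#\cur{\Sigma_{k,y}})\leqslant C\lambda^{kd},
\end{equation}
and $T_f=\sum_{k,y}f_\#\cur{\Sigma_{k,y}}$ is an integral current with boundary $f(\cdot,0)_\#\partial\cur D$. Its mass measure is the sum of those of the terms, and $\vec T_f$ is almost everywhere a positive multiple of an element of $\xi_f(X)$.
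\end{lemma}

\begin{proof}
The map $f$ is an immersion on each slice. Where two sheets of the image overlap, their tangent planes agree almost everywhere, and so do their orientations, on which $\omega$ is positive. Hence no cancellation occurs, and the last assertion holds.

On each slice, $f\circ\Psi^k$ is a translate of $\lambda^kf$, by a vector bounded independently of $k$ and $y$. Since $\Delta$ is compact, this gives \eqref{eq:area} and shows that $f$ is bounded on the union of the pieces. By \eqref{eq:sub}, the series converges in mass to an integer rectifiable current with compact support.

The sum over the levels smaller than $k$ has boundary $f(\cdot,0)_\#\partial\cur D$ minus $m^k$ cycles. Each of them is a translate of some $(\lambda^kf(\cdot,y))_\#\partial\cur D$, so it bounds a cone of mass at most $C\lambda^{kd}$. By \eqref{eq:sub}, the sum of these cycles tends weakly to $0$. This identifies $\partial T_f$.
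\end{proof}

\section{Rigidity of the Gauss map}\label{sec:rigid}

\subsection{Rigidity result}

In this section $f_0:W\to\R^{N_0}$ is self-similar and $\omega$-positive, and $\Omega=f_0^*\omega$. An \emph{extension} of $f_0$ is a map $f=(f_0,u)$, where $u$ is a finite family of elements of $\E$. We still write $\omega$ for its pull-back by the projection onto $\R^{N_0}$. Then $f$ is self-similar and $f^*\omega=\Omega$.

If $f'$ is an extension of $f$, the coordinate projection induces a linear map on $d$-vectors. It sends simple vectors to simple vectors, the manifold $\M$ of $f'$ into that of $f$, and $\xi_{f'}$ to $\xi_f$.

\begin{thm}[Rigid extension]\label{th:rigid}
There exists an extension $f=(f_0,u)$ such that $\xi_f$ is an embedding and $\xi_f(X)$ is rigid. The same is true for every further extension of $f$, and for $(f_0,\delta u)$ with any $\delta>0$.
\end{thm}

We obtain \ref{R1} and \ref{R2} in turn.

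\subsection{Condition \ref{R1}}

\begin{lemma}\label{lem:R1}
There exists an extension $f_1$ of $f_0$ such that, for $f=f_1$ and for every extension $f$ of $f_1$, the map $\xi_f$ is an embedding and $\xi_f(X)$ satisfies \ref{R1}.
\end{lemma}

\begin{proof}
Say that $f$ is \emph{exposed at} $q\in X$ if there is a constant $d$-form $\ell$, vanishing on $\xi_f(q)$ and on $T_{\xi_f(q)}\M$, such that $\ell\circ\xi_f$ is positive on $X\setminus\{q\}$ and has positive definite Hessian at $q$. The vanishing conditions imply that $\ell\circ\xi_f$ and its differential vanish at $q$. Pulling $\ell$ back by the projection shows that extensions of $f$ remain exposed at $q$.

\textit{Step 1. For each $q$, some extension of $f_0$ is exposed at $q$.} Take a box around a point $p\in\Pi^{-1}(q)$, and translate the coordinates $(x,y)\in\R^d\times\R^2$ so that $p=0$. Since $\dd$ acts only on $x$,
\begin{align*}
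x_1^2\,\dd x&=\dd(x_1^2/2)\wedge\dd(x_1x_2)\wedge\dd x_3\wedge\dots\wedge\dd x_d,\\
y_j^2\,\dd x&=\dd(y_jx_1)\wedge\dd(y_jx_2)\wedge\dd x_3\wedge\dots\wedge\dd x_d,
\end{align*}
and there are similar formulas for the other $x_i^2\,\dd x$. Thus $(|x|^2+|y|^2)\,\dd x$ is a sum of terms $\dd w_1\wedge\dots\wedge\dd w_d$ with $\dd w_1=\dd w_2=0$ at $p$. Replace each $w_i$ by $\Per_1(\chi w_i)\in\E$, where $\chi$ is a cutoff function in the box equal to $1$ near $p$. The sum becomes a form $\Theta$ of weight $d$, and the function $\Theta/\Omega$ on $X$ has a nondegenerate local minimum at $q$, with value $0$.

Choose $\psi\in C^\infty(X)$ equal to $\Theta/\Omega$ near $q$ and positive on $X\setminus\{q\}$. The form $\psi\Omega-\Theta$ vanishes near $q$. Applying Lemma~\ref{lem:repr} to it, we obtain a finite sum
\[\psi\,\Omega=\sum_\nu\dd u_1^\nu\wedge\dots\wedge\dd u_d^\nu,\qquad u^\nu_i\in\E,\qquad\dd u_1^\nu(p)=\dd u_2^\nu(p)=0 .\]
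Let $f$ be the extension of $f_0$ by all the $u_i^\nu$. Call $z_i^\nu$ the new coordinates of the target, and let $\ell=\sum_\nu\dd z_1^\nu\wedge\dots\wedge\dd z_d^\nu$. By \eqref{eq:pl}, $\ell\circ\xi_f=\psi$.

Write $\xi_f(q)=v_1\wedge\dots\wedge v_d$. The covectors $\dd z_1^\nu$ and $\dd z_2^\nu$ vanish on every $v_i$. Hence $\ell$ vanishes on any product obtained from $v_1\wedge\dots\wedge v_d$ by changing at most one factor. The span of these products contains $\xi_f(q)$ and $T_{\xi_f(q)}\M$. So $f$ is exposed at $q$.

\textit{Step 2. The condition is open in $q$.} As $q'$ varies, the forms vanishing on $\xi_f(q')$ and on $T_{\xi_f(q')}\M$ make up a smooth vector bundle over $X$. Extend $\ell$ to a smooth local section $\ell_{q'}$. The function $\ell_{q'}\circ\xi_f$ vanishes with its differential at $q'$, and it tends to $\ell\circ\xi_f$ in $C^2(X)$ as $q'\to q$. For $q'$ close to $q$, it is therefore uniformly convex in a fixed coordinate ball around $q$, and bounded below by a positive constant outside that ball. This gives
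\begin{equation}\label{eq:exposed}
\ell_{q'}(\xi_f(q''))\geqslant c\,\dist(q',q'')^2\qquad\text{for all }q''\in X.
\end{equation}

\textit{Step 3. Conclusion.} Cover $X$ by finitely many neighborhoods given by Step 2, and let $f_1$ be the extension of $f_0$ by all the corresponding functions. Let $f$ be $f_1$ or an extension of it. Pulling back the local sections and patching them with a partition of unity, we get a smooth section for which \eqref{eq:exposed} holds for all $q',q''\in X$.

By \eqref{eq:taylor} applied to $\M$, the left-hand side of \eqref{eq:exposed} is at most $C|\xi_f(q'')-\xi_f(q')|^2$. So the smooth map $\xi_f$ is bi-Lipschitz, hence an embedding, and \eqref{eq:exposed} yields \ref{R1}.
\end{proof}

\subsection{Condition \ref{R2}}

For a probability measure $\mu$ on $X$, we write $\xi_f(\mu)=\int_X\xi_f\,\dd\mu$. These barycenters are the points of $\conv(\xi_f(X))$, and $\omega$ equals $1$ on them. We want $\xi_f(\mu)$ to be simple only when $\mu$ is a Dirac mass. The next lemma treats the barycenters close to $K_1:=\xi_{f_1}(X)$.

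\begin{lemma}\label{lem:near}
There exists $t_0>0$ such that, if $\xi_{f_1}(\mu)$ is simple and at distance less than $t_0$ from $K_1$, then $\mu$ is a Dirac mass.
\end{lemma}

\begin{proof}
Let $\zeta=\xi_{f_1}(\mu)\in\M$, and let $\xi$ be a point of $K_1$ nearest to $\zeta$. We set $t=|\zeta-\xi|$ and $I=\int|\xi_{f_1}-\xi|^2\,\dd\mu$. The vector $\zeta-\xi=\int(\xi_{f_1}-\xi)\,\dd\mu$ is normal to $K_1$ at $\xi$. Projecting the integrand onto the normal space and using \eqref{eq:taylor} for $K_1$, we get $t\leqslant CI$. On the other hand, \ref{R1} and \eqref{eq:upper} give
\[cI\leqslant\ell_\xi(\zeta)\leqslant Ct^2 .\]
Hence $t\leqslant Ct^2$. If $t$ is small enough, this forces $t=0$ and then $I=0$. Since $\xi_{f_1}$ is injective, $\mu$ is a Dirac mass.
\end{proof}

The other measures are detected by using all the elements of $\E$ at once.

\begin{lemma}\label{lem:dirac}
Let $\mu$ be a probability measure on $X$ such that $\xi_f(\mu)$ is simple for every extension $f$ of $f_1$. Then $\mu$ is a Dirac mass.
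\end{lemma}

\begin{proof}
Consider the alternating $d$-linear form on $\E$
\[\Phi(u_1,\dots,u_d)=\int_X\frac{\dd u_1\wedge\dots\wedge\dd u_d}{\Omega}\,\dd\mu .\]
By Lemma~\ref{lem:repr} applied to $\Omega$, it is not zero. Choose $w_1,\dots,w_d\in\E$ with $\Phi(w_1,\dots,w_d)=1$. We define a linear map $L:\E\to\R^d$ by
\[L_i(u)=\Phi(w_1,\dots,w_{i-1},u,w_{i+1},\dots,w_d).\]
It sends $(w_i)$ to the canonical basis, so it is onto.

\textit{Step 1.} We claim that
\begin{equation}\label{eq:det}
\Phi(u_1,\dots,u_d)=\det(Lu_1,\dots,Lu_d)\qquad\text{for all }u_1,\dots,u_d\in\E.
\end{equation}
Extend $f_1$ by the functions $w_i$ and $u_i$, and write $\xi_f(\mu)=v_1\wedge\dots\wedge v_d$. For each of these $2d$ functions $u$, let $L'u\in\R^d$ list the corresponding coordinate of $v_1,\dots,v_d$. By \eqref{eq:pl}, the value of $\Phi$ on any $d$ of these functions is the determinant of their images under $L'$. After a change of basis of determinant $1$, we may assume that $(L'w_i)$ is the canonical basis. Then $L'u_i=Lu_i$ by the definition of $L$, and \eqref{eq:det} follows.

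\textit{Step 2.} If $u,u'\in\E$ have disjoint supports, then $\dd u\wedge\dd u'=0$. By \eqref{eq:det} and the surjectivity of $L$, the vectors $Lu$ and $Lu'$ are collinear.

In fact, one of them is zero. Otherwise they span the same line. By a partition of unity, any $w\in\E$ is the sum of an element supported away from the support of $u$ and an element supported away from that of $u'$. So $Lw$ lies on this line too. This is impossible, since $L$ is onto and $d\geqslant2$.

\textit{Step 3.} Call $q\in X$ \emph{active} if each of its neighborhoods contains the support of some $u\in\E$ with $Lu\neq0$. By a partition of unity, $Lu=0$ whenever the support of $u$ contains no active point. So there is an active point $q$, and it is unique by Step 2. Thus $L$ vanishes on the elements of $\E$ that vanish near $q$.

Let $\psi\in C^\infty(X)$ vanish near $q$. By Lemma~\ref{lem:repr}, $\psi\Omega$ is a sum of terms $\dd u_1\wedge\dots\wedge\dd u_d$ where all the $u_i$ vanish near $q$. By \eqref{eq:det}, $\int\psi\,\dd\mu=0$. Hence $\mu$ is the Dirac mass at $q$.
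\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
For an extension $f$ of $f_1$, let $\mathcal N(f)$ be the set of probability measures $\mu$ on $X$ such that $\xi_f(\mu)$ is simple and $\dist(\xi_{f_1}(\mu),K_1)\geqslant t_0$. These sets are weakly-$*$ compact, contain no Dirac mass, and decrease when coordinates are added. By Lemma~\ref{lem:dirac} their intersection is empty. So finitely many of them have empty intersection. Gathering the corresponding coordinates, we find $f$ with $\mathcal N(f)=\emptyset$.

If $\xi_f(\mu)$ is simple, then $\xi_{f_1}(\mu)$ is simple and at distance less than $t_0$ from $K_1$. By Lemma~\ref{lem:near}, $\mu$ is a Dirac mass. Hence $\xi_f(X)$ satisfies \ref{R2}, and Lemma~\ref{lem:R1} gives the rest. The same argument applies to every extension of $f$. Finally, multiplying the added coordinates by $\delta$ is a linear automorphism that preserves $\omega$ and $\M$, so it preserves rigidity.
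\end{proof}

\section{Failure of Ahlfors regularity}\label{sec:main}

We now assume that $\lambda\leqslant1/4$, and we introduce the coordinates that control the shape of the surface. Let $u_0=\Per_1\chi_0$, which is a positive element of $\E$, and let $\iota$ be a smooth embedding of $X$ into a Euclidean space. The components of $u_0\iota$ belong to $\E$. Next, let
\[\gamma(\theta)=m_1^{-1/2}\big(e^{2\pi ij\theta}\big)_{1\leqslant j\leqslant m_1}\in\C^{m_1}.\]
These are unit vectors, and $\gamma(\theta)\perp\gamma(\theta')$ if $\theta\neq\theta'$ and $m_1\theta=m_1\theta'$ in $\R/\Z$. Choose $v_0\in C_c^\infty(U,\C^{m_1})$ such that $v_0\circ\Psi=\gamma(\theta)$ on $U$, and set $v=\sum_{k\geqslant0}\lambda^k(\Psi^k)_*v_0$. This map is bounded and continuous on $U$, smooth on $W$, and self-similar:
\begin{equation}\label{eq:v}
v\circ\Psi=\lambda v+\gamma(\theta).
\end{equation}

\begin{lemma}\label{lem:shape}
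Let $\delta>0$, and let $f=(\delta v,\delta u_0,\delta u_0\iota,u)$ be $\omega$-positive, where $u$ is a finite family in $\E$. Define $s$ by $\lambda^s=m_2\lambda^d$. Then $T_f$ satisfies (i) and (iii) of Theorem~\ref{th:main}, with a compact set $Z$ of dimension $\log m_1/\log(1/\lambda)<s$. If $m_1=1$, then $Z$ is a point.
\end{lemma}

\begin{proof}
After a linear change of coordinates, which only affects the constants, we may assume that $\delta=1$.

\textit{Step 1. The set $Z$.} An element of $\E$ is $O(\lambda^k)$ on $\Psi^k(\Delta)$, so it extends continuously by $0$ to $\Sol$. Thus $f$ extends continuously to $D\times\{0\}$, and we set $Z=f(\Sol_0\times\{0\})$.

Call \emph{address} a sequence $(\theta_j)_{j\geqslant1}$ in $\R/\Z$ with $m_1\theta_1=0$ and $m_1\theta_{j+1}=\theta_j$. A piece $\Sigma_{k,y}$ with $y=(\theta,\varphi)$ has the finite address $\theta_j=m_1^{k-j}\theta$, $1\leqslant j\leqslant k$. Exactly $m_2^k$ pieces of level $k$ share a given address. Iterating \eqref{eq:v}, we get
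\begin{equation}\label{eq:vk}
v(\Psi^k(x,y))=\lambda^kv(x,y)+\sum_{j=1}^k\lambda^{j-1}\gamma(\theta_j).
\end{equation}
Therefore $Z$ consists of the points $\big(\sum_{j\geqslant1}\lambda^{j-1}\gamma(\theta_j),0\big)$, where $(\theta_j)$ runs over all addresses. If the addresses of $z$ and $z'$ first differ at the index $j$, then $\sqrt2-2\lambda/(1-\lambda)\geqslant1/2$ gives
\begin{equation}\label{eq:sep}
\tfrac12\lambda^{j-1}\leqslant|z-z'|\leqslant3\lambda^{j-1}.
\end{equation}
So $Z$ is bi-Lipschitz equivalent to the space of sequences in $m_1$ symbols with ratio $\lambda$. Its dimension is $\log m_1/\log(1/\lambda)$. This is less than $s$, because $m_1\lambda^s=m\lambda^d<1$. In particular $\Haus^d(Z)=0$.

\textit{Step 2. The smooth part.} If $p,p'\in W$ and $f(p)=f(p')$, then $\iota(\Pi p)=\iota(\Pi p')$. So one of the two points is the image of the other by some $\Psi^k$. Since $u_0(p)=u_0(p')$, we have $k=0$. Thus $f(\cdot,0)$ is an injective immersion of $D\setminus\Sol_0$. The coordinate $u_0$ is positive on this set and tends to $0$ at $\Sol_0$. Hence the immersion is proper into an open half-space disjoint from $Z$, so it is an embedding. The closure of its image is the union of the image and $Z$. Together with Lemma~\ref{lem:current}, this proves (i).

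\textit{Step 3. The area in balls.} If the address of $z\in Z$ starts with that of $\Sigma_{k,y}$, then \eqref{eq:vk} gives
\begin{equation}\label{eq:inside}
f(\Sigma_{k,y})\subset B(z,C\lambda^k).
\end{equation}
This happens for $m_2^k$ pieces of level $k$. By \eqref{eq:area},
\[\|T_f\|(B(z,C\lambda^k))\geqslant c\,(m_2\lambda^d)^k=c\,\lambda^{ks}.\]

Conversely, suppose that the image of a piece of level $j$ meets $B(z,\lambda^k)$. Since $u_0\geqslant c\lambda^j$ on this piece, we have $\lambda^j\leqslant C\lambda^k$. By \eqref{eq:inside}, any $z'\in Z$ whose address starts with that of the piece satisfies $|z-z'|\leqslant C\lambda^k$. By \eqref{eq:sep}, there is a fixed integer $k_0$ such that $j\geqslant k':=k-k_0$ and the address of the piece agrees with that of $z$ up to the index $k'$. For $k\geqslant k_0$, there are $m_2^{k'}m^{j-k'}$ pieces of level $j$ with this property. Hence, by \eqref{eq:area} and \eqref{eq:sub},
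\[\|T_f\|(B(z,\lambda^k))\leqslant C\sum_{j\geqslant k'}m_2^{k'}m^{j-k'}\lambda^{jd}\leqslant C\lambda^{ks}.\]
For $k<k_0$ we use that the total mass is finite. Comparing $r$ with the powers of $\lambda$ gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take a large integer $m_2$, and set
\[\lambda=m_2^{-1/(d-s)},\qquad m_1=\lceil\lambda^{-\sigma}\rceil .\]
Then $m_2\lambda^d=\lambda^s$ and $\log m_1/\log(1/\lambda)\geqslant\sigma$. If $m_2$ is large enough, we also have $\lambda\leqslant1/4$ and $m\lambda^d\leqslant2\lambda^{s-\sigma}<1$. We choose any $b$ and $\rho$ satisfying \eqref{eq:b}.

The form $\Omega=\Per_d(\chi_0\,\dd x)$ is positive and has weight $d$. By Lemma~\ref{lem:repr}, $\Omega=\sum_\nu\dd u_1^\nu\wedge\dots\wedge\dd u_d^\nu$ with $u_i^\nu\in\E$. The map
\[f_0=\big(v,\ u_0,\ u_0\iota,\ (u_i^\nu)_{i,\nu}\big)\]
is self-similar. It is $\omega$-positive for $\omega=\sum_\nu\dd z_1^\nu\wedge\dots\wedge\dd z_d^\nu$, where $z_i^\nu$ is the coordinate corresponding to $u_i^\nu$.

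By Theorem~\ref{th:rigid}, for every large $N$ there is an extension $f:W\to\R^N$ of $f_0$ such that $\xi_f(X)$ is rigid. Proposition~\ref{prop:norm} gives an elliptic norm $F$ with $F\geqslant\omega$ on simple vectors and $F=\omega$ on $\xi_f(X)$. By Lemmas~\ref{lem:current} and~\ref{lem:calib}(a), $T=T_f$ is an $F$-minimizer. Lemma~\ref{lem:shape} gives (i), (ii) and (iii).
\end{proof}

\section{Example with a constant close to one}\label{sec:close}

In this section $d=2$, $m_1=1$ and $m_2=2$. We identify $\R^2$ with $\C$, and $\omega$ is the K\"ahler form of $\C^2$, which has comass $1$.

\subsection{An almost holomorphic self-similar map}

We say that a smooth map $g$ from an open subset of $\C$ to $\C^2$ is \emph{$\varepsilon$-holomorphic} if $\partial g\neq0$ and $|\bar\partial g|\leqslant\varepsilon|\partial g|$. The form $g^*\omega$ has density $|\partial g|^2-|\bar\partial g|^2$, while the area element is at most $|\partial g|^2+|\bar\partial g|^2$. So, for $\varepsilon<1$, the tangent $2$-vectors $\xi$ of such a map satisfy
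\begin{equation}\label{eq:wirt}
\omega(\xi)\geqslant\frac{1-\varepsilon^2}{1+\varepsilon^2}\,|\xi| .
\end{equation}

\begin{lemma}\label{lem:rosay}
For every $\varepsilon\in(0,1)$, one can choose $b$, $\rho$ and $\lambda\leqslant1/4$ in Section~\ref{sec:model} so that there is a map $g:W\to\C^2$ of weight $1$ which is $\varepsilon$-holomorphic on every slice and equals $(x^{2k},0)$ for $|x|=1$, for some integer $k\geqslant1$.
\end{lemma}

\begin{proof}
\textit{Step 1. Raising the degree.} Fix smooth real functions $\alpha,\beta$ with $\alpha^2+\beta^2>0$, such that $(\alpha,\beta)=(1,0)$ for $t\geqslant0$ and $(\alpha,\beta)=(0,e^t)$ for $t\leqslant-1$. In the variable $w=t+i\phi$, set
\[G_j(e^w)=e^{jw}\big(\alpha(t),\beta(t)e^{i\phi}\big).\]
Then $G_j(x)=(x^j,0)$ for $|x|\geqslant1$, and $G_j(x)=(0,x^{j+1})$ for $|x|\leqslant1/e$. For $-1\leqslant t\leqslant0$, the derivative with respect to $\bar w$ has norm at most $Ce^{jt}$, and the derivative with respect to $w$ has norm at least $(cj-C)e^{jt}$. So there is an even integer $k\geqslant 2$ such that $G_j$ is $\varepsilon$-holomorphic for all $j\geqslant k$.

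We glue $G_k,G_{k+1},\dots,G_{2k-1}$ on smaller and smaller annuli, rescaling them and exchanging the two coordinates at each step. Given a unit complex number $\zeta$, we also multiply the first component of $G_k$ by $\zeta^k$. We obtain $\varepsilon$-holomorphic maps $G^\zeta$ on $\C\setminus\{0\}$, smooth in $\zeta$, such that
\[G^\zeta(x)=(\zeta^kx^k,0)\ \text{ for }|x|\geqslant1,\qquad G^\zeta(x)=(\kappa_0x^{2k},0)\ \text{ near }0,\]
with $\kappa_0>0$ independent of $\zeta$.

\textit{Step 2. Branching.} The critical points of $(x^2-\zeta^2)^k$ are $0$ and $\pm\zeta$. This polynomial equals $x^{2k}(1+O(|x|^{-2}))$ at infinity, and $(2\zeta)^k(x\mp\zeta)^k(1+O(|x\mp\zeta|))$ near $\pm\zeta$. Using radial cutoff functions on annuli of ratio $2$, we replace it by its leading term for $|x|\geqslant R$ and for $|x\mp\zeta|\leqslant2r$. If $R$ is large and $r$ is small, the inequality $|\bar\partial|\leqslant\varepsilon|\partial|$ holds and no new critical point appears.

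We take this function as first component. The second component is $\eta x\chi(x)$, where $\chi\in C_c^\infty(B(0,1/2))$ equals $1$ near $0$. For $\eta>0$ small, the resulting map is $\varepsilon$-holomorphic on $\C\setminus\{\pm\zeta\}$. Finally, in the discs $B(\pm\zeta,2r)$ we replace it by $(2r)^kG^\zeta((x\mp\zeta)/r)$.

Call the result $\tilde g_\zeta$, and let $g_\zeta(x)=(2R)^{-2k}\tilde g_\zeta(2Rx)$. These $\varepsilon$-holomorphic maps depend smoothly on $\zeta$, and $g_{-\zeta}=g_\zeta$. For some $\kappa,r'>0$ independent of $\zeta$,
\[g_\zeta(x)=(x^{2k},0)\ \text{ if }|x|\geqslant\tfrac12,\qquad g_\zeta\big(\pm\tfrac{\zeta}{2R}+x\big)=(\kappa x^{2k},0)\ \text{ if }0<|x|\leqslant r'.\]

\textit{Step 3. Self-similarity.} Let $b(\theta,\varphi)=e^{2\pi i\varphi}/(2R)$. Choose $\rho<\min(r'/2,1/8)$ so small that \eqref{eq:b} holds and $\lambda:=\kappa\rho^{2k}\leqslant1/4$. Then \eqref{eq:sub} holds as well. On $U\setminus\Psi(\{|x|\leqslant1/2\}\times Y)$, which is a neighborhood of $\Delta$, we set
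\[g(x,\theta,\varphi)=g_\zeta(x),\qquad\text{where }\zeta^2=e^{2\pi i\varphi}.\]
The holes of the slice above $(\theta,\varphi)$ are centered at $\pm\zeta/(2R)$. So the two formulas of Step 2 give $g\circ\Psi=\lambda g$ for $1/2<|x|<2$. Hence $g$ extends to a smooth map of weight $1$ on $W$. It is $\varepsilon$-holomorphic on every slice, because $\Psi$ is holomorphic in $x$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:close}}

Choose $a\in(0,1)$ with $a^2>1/Q$, and then $\varepsilon$ such that $(1-\varepsilon^2)/(1+\varepsilon^2)>a$. Let $g$ and $\lambda$ be given by Lemma~\ref{lem:rosay}, and define $s\in(0,2)$ by $\lambda^s=2\lambda^2$.

\begin{proof}[Proof of (a)]
Let $f_0=(\delta v,\delta u_0,\delta u_0\iota,g)$, and let $\omega$ act on the coordinates of $g$. It still has comass $1$. We apply Theorem~\ref{th:rigid} and multiply the added coordinates by $\delta'>0$. If $\delta$ and then $\delta'$ are small, \eqref{eq:wirt} and the compactness of $X$ show that the resulting map $f$ satisfies $\omega(\xi)\geqslant a|\xi|$ on the rigid manifold $K=\xi_f(X)$. Let $F_1$ be the elliptic norm given by Proposition~\ref{prop:norm}.

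Let $\vartheta$ be an even mollification of $t\mapsto\max(|t|,a^2)$, at a scale so small that $\vartheta(t)=|t|$ for $|t|\geqslant a$. By convexity, $\vartheta(t)\geqslant\max(|t|,a^2)$. We set
\[F_0(\zeta)=|\zeta|\,\vartheta\big(\omega(\zeta)/|\zeta|\big).\]
The function $(t,r)\mapsto r\vartheta(t/r)$ is convex for $r>0$. It is nondecreasing in $r$, because $\vartheta(t)\geqslant|t|\geqslant t\vartheta'(t)$. Hence $F_0$ is a norm, smooth outside the origin. It satisfies $F_0\geqslant\omega$, with equality on $K$, and $a^2\leqslant F_0\leqslant1$ on unit simple vectors.

For $0<\eta<1$, the norm $F=(1-\eta)F_0+\eta F_1$ is elliptic. It satisfies $F\geqslant\omega$ on simple vectors, with equality on $K$. If $\eta$ is small, then $Q_F\leqslant Q$. We conclude with Lemmas~\ref{lem:current}, \ref{lem:calib}(a) and~\ref{lem:shape}.
\end{proof}

\begin{proof}[Proof of (b)]
By \eqref{eq:wirt} and Lemmas~\ref{lem:current} and~\ref{lem:calib}(c), $T_g$ is a Plateau-quasi-minimizer in $\R^4$ with constant $Q$. Its boundary is supported in a unit circle centered at $0$. The images of the $2^j$ pieces of level $j$ lie in $B(0,C\lambda^j)$. So \eqref{eq:area} gives $\|T_g\|(B(0,r))\geqslant cr^s$ for $0<r\leqslant1$.

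For general $d$, we take $T=T_g\times\cur{[-1,1]^{d-2}}$ in $\R^{d+2}\subset\R^N$, and $z=0$. The lower bound on the mass follows by integrating in the new variables $t_1,\dots,t_{d-2}$. Lemma~\ref{lem:calib}(c) applies with the form $\omega\wedge\dd t_1\wedge\dots\wedge\dd t_{d-2}$, which has comass $1$.
\end{proof}

\begin{thebibliography}{Alm00}

\bibitem[All74]{All} W.~K. Allard. A characterization of the area integrand. In \emph{Symposia Mathematica XIV}, 429--444. Academic Press, 1974.

\bibitem[Alm68]{Alm68} F.~J. Almgren. Existence and regularity almost everywhere of solutions to elliptic variational problems among surfaces of varying topological type and singularity structure. \emph{Ann. of Math.} 87 (1968), 321--391.

\bibitem[Alm76]{Alm76} F.~J. Almgren. Existence and regularity almost everywhere of solutions to elliptic variational problems with constraints. \emph{Mem. Amer. Math. Soc.} 4, no.~165 (1976).

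\bibitem[Alm00]{Alm00} F.~J. Almgren. \emph{Almgren's big regularity paper}. World Scientific, 2000.

\bibitem[Dav19]{Dav} G.~David. Local regularity properties of almost- and quasiminimal sets with a sliding boundary condition. \emph{Ast\'erisque} 411 (2019).

\bibitem[DG68]{DG} E.~De Giorgi. Un esempio di estremali discontinue per un problema variazionale di tipo ellittico. \emph{Boll. Un. Mat. Ital.} (4) 1 (1968), 135--137.

\bibitem[DS98]{DS98} G.~David and S.~Semmes. Quasiminimal surfaces of codimension 1 and John domains. \emph{Pacific J. Math.} 183 (1998), 213--277.

\bibitem[DS00]{DS00} G.~David and S.~Semmes. Uniform rectifiability and quasiminimizing sets of arbitrary codimension. \emph{Mem. Amer. Math. Soc.} 144, no.~687 (2000).

\bibitem[Fed69]{Fed} H.~Federer. \emph{Geometric measure theory}. Springer, 1969.

\bibitem[Gal11]{Gal} G.~P. Galdi. \emph{An introduction to the mathematical theory of the Navier--Stokes equations}. Second edition, Springer, 2011.

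\bibitem[Gho01]{Gho} M.~Ghomi. Strictly convex submanifolds and hypersurfaces of positive curvature. \emph{J. Differential Geom.} 57 (2001), 239--271.

\bibitem[Hir75]{Hir} M.~W. Hirsch. A stable analytic foliation with only exceptional minimal sets. In \emph{Dynamical Systems, Warwick 1974}, Lecture Notes in Math. 468. Springer, 1975.

\bibitem[HL82]{HL} R.~Harvey and H.~B. Lawson. Calibrated geometries. \emph{Acta Math.} 148 (1982), 47--157.

\bibitem[IVV02]{IVV} T.~Iwaniec, G.~C. Verchota and A.~L. Vogel. The failure of rank-one connections. \emph{Arch. Ration. Mech. Anal.} 163 (2002), 125--169.

\bibitem[LT24]{LT} C.~Labourie and Y.~Teplitskaya. Optimal regularity for quasiminimal sets of codimension one in $\R^2$ and $\R^3$. arXiv:2411.07210.

\bibitem[Mac25]{Mac} E.~Machefert. Optimal regularity up to the boundary for Plateau-quasi-minimizers. arXiv:2507.13189.

\bibitem[Mor91]{Mor} F.~Morgan. The cone over the Clifford torus in $\R^4$ is $\Phi$-minimizing. \emph{Math. Ann.} 289 (1991), 341--354.

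\bibitem[Ros10]{Ros} J.-P. Rosay. Uniqueness in rough almost complex structures, and differential inequalities. \emph{Ann. Inst. Fourier} 60 (2010), 2261--2273.

\bibitem[SSA77]{SSA} R.~Schoen, L.~Simon and F.~J. Almgren. Regularity and singularity estimates on hypersurfaces minimizing parametric elliptic variational integrals. \emph{Acta Math.} 139 (1977), 217--265.

\bibitem[\v Sve93]{Sve} V.~\v Sver\'ak. On Tartar's conjecture. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 10 (1993), 405--412.

\bibitem[\v SY02]{SY} V.~\v Sver\'ak and X.~Yan. Non-Lipschitz minimizers of smooth uniformly convex functionals. \emph{Proc. Natl. Acad. Sci. USA} 99 (2002), 15269--15276.

\bibitem[Tis77]{Tis} D.~Tischler. Closed 2-forms and an embedding theorem for symplectic manifolds. \emph{J. Differential Geom.} 12 (1977), 229--235.

\end{thebibliography}

\end{document}
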